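# Exploration at a Price: The Sample Complexity of Reinforcement Learning in Countable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must tell apart finitely many environments can be $\varepsilon$-optimal at all but polynomially many timesteps. What if the list of candidates never ends? We determine the sample complexity of general reinforcement learning in countable classes, where a bound may depend polynomially on the inverse prior weight $1/w$ of the true environment. No such bound is polynomial in $1/\varepsilon$. With discount factor $\gamma$, the dependence $\exp(b\ln^2(1/\varepsilon))$ is attainable exactly when $b>1/(8\ln(1/\gamma))$. With a growing horizon, a bound of order $w^{-p}+e^{b/\varepsilon}$ is attainable if $b\ln p>1$ and is not if $b\ln p<1$. The lower bounds come from an endless curriculum of rising stakes. The matching agent tosses a break-even coin before each exploratory action.

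## 1 Introduction

Each evening, a game-show contestant is promised a fee and writes down a code. She may then climb a ladder, giving up part of the fee at each rung and stopping whenever she likes. Her code is checked only at the top, where a winning code pays slightly more than the fee. There may be no winning code. Meanwhile, an auditor compares her expected future earnings with those of a fully informed player in her position, and flags the evening if she ever falls short by more than $\varepsilon$.

If there are finitely many candidate codes, she can try each once and accept one flag for each. Suppose instead that every season brings new candidates. If she stops climbing, she may miss a winning code for a whole season. If she keeps climbing resolutely and no code wins, she is flagged forever. She must therefore let a coin decide each step, so that she is always likely to stop soon and yet sometimes reaches the top. How many flags must she then accept?

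This is a question about the sample complexity of general reinforcement learning. Lattimore, Hutter and Sunehag (2013) gave bounds for finite and compact classes of environments. They also observed that classes such as the computable environments admit no bound that is uniform over the class. That leaves open which bounds are possible if they may depend on the true environment, as is customary for countable classes in supervised learning (Benedek and Itai, 1994). We answer this question, with sharp constants in the exponents.

We take the theme of endless randomized exploration from the digit-guessing bandit of Arumugam, Xu and Van Roy (2024). In it, useful knowledge never runs out, the stakes multiply along a curriculum, and the agent must randomize to keep the cost of exploring in proportion to its income. Their rewards are unbounded and ours are not. However, discounting makes a fixed future forfeit grow geometrically in present value as it approaches, so our stakes multiply in a similar way.

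Section 2 defines the problem, Section 3 states the results, and Section 4 relates them to earlier work. The agent and all proofs appear in the appendices.

## 2 Problem Formulation

At each time $t\ge0$, an agent selects an action $A_t$ from a finite set. It receives a percept $O_{t+1}$ from a countable set, which determines a reward $R_{t+1}\in[0,1]$. The history is $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$. An **environment** $\nu$ assigns probabilities $\nu(o\mid h,a)$ to percepts, and a **policy** $\pi$ assigns probabilities $\pi(a\mid h)$ to actions. We make no Markov or ergodicity assumption.

The true environment $\mu$ belongs to a known countable class $\mathcal M$, with positive **prior weights** $w(\nu)$ that sum to one. All guarantees hold for each fixed $\mu$.

A **discount** is a sequence $\gamma_t\ge0$ with $0<\Gamma_t=\sum_{k\ge t}\gamma_k<\infty$ for all $t$. For a history $h$ of length $t$, let
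$$V^\pi_\nu(h)=\frac1{\Gamma_t}\,\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma_kR_{k+1}\,\Big|\,H_t=h\Big],\qquad V^*_\nu(h)=\sup_\pi V^\pi_\nu(h).$$
Since there are finitely many actions, a deterministic policy $\pi^*_\nu$ attains $V_\nu^*$ at every history. We study two regimes, each with its own scale $\Lambda$:

- **Geometric discounting:** $\gamma_t=\gamma^t$ with $\gamma\in(0,1)$. Put $\kappa=\ln(1/\gamma)$ and $\Lambda(\varepsilon)=\ln^2(1/\varepsilon)$.
- **Growing horizon:** $\gamma_t/\Gamma_t\to0$, as with $\gamma_t=(t+1)^{-2}$. Put $\Lambda(\varepsilon)=1/\varepsilon$.

The **gap** at time $t$ is $V^*_\mu(H_t)-V^\pi_\mu(H_t)$. **Epoch** $n\ge0$ is the set of times with $2^{-n-1}<\Gamma_t/\Gamma_0\le2^{-n}$. Let $K_\varepsilon$ be the number of epochs in which the gap exceeds $\varepsilon$ at least once. Under geometric discounting an epoch has at most $1+(\ln2)/\kappa$ steps. So, up to this factor, $K_\varepsilon$ is the usual count of timesteps that are not $\varepsilon$-optimal (Kakade, 2003).

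Following the Uniform-PAC criterion of Dann, Lattimore and Brunskill (2017), a policy has **sample complexity** $S(\mu,\varepsilon)$ at confidence $1-\rho$ if
$$\mathbb P^\pi_\mu\big(K_\varepsilon\le S(\mu,\varepsilon)\text{ for all }\varepsilon\in(0,1)\big)\ge1-\rho\qquad\text{for every }\mu\in\mathcal M .$$

## 3 Price of Randomized Exploration

We first turn the game show into a class of environments.

**Example 1.** There are two actions, and the only percepts are Bernoulli rewards. For each pair of integers $m\ge4$ and $k\ge1$ there is a *phase* $(m,k)$ of $2^{km^5}$ consecutive *rounds*. The phases follow one another in a fixed order. In phase $(m,k)$, put
$$\ell=m^2,\qquad \beta=m^{-1/2},\qquad y=(1-\beta)/\ell .$$
A round that starts at time $s$ has three parts.

1. The first $m$ actions spell a guess in $\{0,1\}^m$.
2. During the next $\ell$ steps, the agent climbs a ladder of $\ell$ rungs by playing $1$. Its first $0$ ends the climb.
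3. The payout occupies $[u,v)$, where $u=s+m+\ell$ and $v$ is the first time with $\Gamma_v\le\beta\Gamma_u$. If $i$ rungs were left unclimbed, each payout step has mean reward $iy$.

All other rewards are zero. Under a growing horizon, each phase is delayed until $\Gamma_{t+m+\ell}\ge(1-\beta)\Gamma_t$ for all subsequent $t$.

This defines an environment $\nu_0$. For $z\in\{0,1\}^m$, the environment $\nu_{m,k,z}$ differs in one respect: in phase $(m,k)$, guessing $z$ and reaching the top gives a payout of mean $1$. Let $w(\nu_0)=1/2$, and let $w(\nu_{m,k,z})$ be proportional to $2^{-m}(mk)^{-2}$.

One might hope to take a bound for $N$ environments and replace $N$ with a power of $1/w(\mu)$. This fails even if the agent is told the target accuracy.

**Theorem 1.** *In Example 1, under either regime, there are no constants $C,p>0$ such that for each $\varepsilon\in(0,1)$ some policy satisfies*
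$$\mathbb P^\pi_\mu\big(K_\varepsilon\le C(\varepsilon\,w(\mu))^{-p}\big)\ge2/3\qquad\text{for every }\mu\in\mathcal M .$$

For a single policy that serves all accuracies, we can locate the obstruction precisely.

**Theorem 2.** *In Example 1, suppose a policy has sample complexity $C\,w(\mu)^{-p}e^{b\Lambda(\varepsilon)}$ at confidence $2/3$, where $C,p,b>0$. Then*

*(i) under a growing horizon, $b\ln p\ge1$;*

*(ii) under geometric discounting, $b>1/(8\kappa)$.*

No countable class is harder than this one. Moreover, the product can be replaced with a sum.

**Theorem 3.** *Let $\mathcal M$ be any countable class, $w$ any prior, and $b>0$.*

*(i) For any discount and any $p$ with $b\ln p>1$, there is a policy that, at every confidence $1-\rho<1$, has sample complexity*
$$C\big(w(\mu)^{-p}+e^{b/\varepsilon}\big).$$

*(ii) Under geometric discounting, if $b>1/(8\kappa)$, there are $p=p(b,\gamma)$ and a policy that, at every confidence $1-\rho<1$, has sample complexity*
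$$C\big(w(\mu)^{-p}+e^{b\ln^2(1/\varepsilon)}\big).$$

*The constant $C$ depends only on $\rho,b,p$ and, in (ii), on $\gamma$.*

The agent of Theorem 3 usually acts Bayes-optimally. When a plausible environment promises more, it may begin a *trial* of that environment's optimal policy. A trial carries a *rank* $r$ and an *allowance* $\delta(r)$, defined by $b\Lambda(\delta(r))=r$. Before an action that sacrifices Bayesian value $c$, the agent solves
$$e^{r'-r}\big(c+\delta(r')\big)=\delta(r)\tag{1}$$
for $r'$. With probability $e^{r'-r}$ it takes the action and moves to rank $r'$. Otherwise it abandons the trial.

The coin breaks even: the expected cost plus the expected new allowance equals the old allowance. A trial that survives becomes bolder, which is affordable because few trials get that far.

The following heuristic, which the proofs do not use, explains the constant in (i). A small cost $c$ lowers the rank by about $c/\delta(r)=cr/b$. A worthwhile trial costs at most about $1$ in total, so its rank shrinks by a factor of about $e^{-1/b}$. Completing $n$ trials therefore takes about $n^{e^{1/b}}$ attempts, which gives $p=e^{1/b}$.

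## 4 Discussion

### 4.1 Prior Work

The closest quantitative result is that of Lattimore, Hutter and Sunehag (2013). For $N$ environments, geometric discounting and a given $\varepsilon$, they prove a bound of $\tilde O(N\varepsilon^{-2}(1-\gamma)^{-3})$ for unnormalized values. They match it up to logarithms and extend it to compact classes by covering. To our knowledge, no finite bound has been published for arbitrary countable classes, even under geometric discounting.

The literature on such classes concerns convergence without a rate. Lattimore and Hutter (2011) show that no deterministic policy has a vanishing gap in all computable environments when the discount is computable. Leike et al. (2016) show that the expected gap of Thompson sampling vanishes. Cohen, Catt and Hutter (2019) obtain almost-sure convergence under a bounded effective horizon, which means that every $K_\varepsilon$ is finite. Our subject is how large $K_\varepsilon$ must be.

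Several of our ingredients are borrowed. Prizes hidden behind costly action sequences appear in Ryabko and Hutter (2008) and Lattimore and Hutter (2011). Testing an optimistic hypothesis by following its optimal policy is the method of Sunehag and Hutter (2012). Cohen et al. toss a fresh coin at each step of an exploratory excursion. The cumulative KL bound (Hutter, 2005) and the Hellinger likelihood-ratio argument (see Zhang, 2006) are standard.

With a constant allowance, the coin in (1) continues with probability $1/(1+c/\delta)$, which resembles the inverse-gap weighting of Abe and Long (1999). It also has the form of the limiting exploration probability conjectured by Arumugam, Xu and Van Roy (2024), when $c/\delta$ is read as the cost of a wrong guess divided by the best known reward. Our ladder likewise resembles their curriculum of growing stakes, but we use none of their theorems. The changing allowance in (1), and the matching inequality in Lemma 1, are what produce the sharp constants.

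### 4.2 Towards Practical Agent Design

Our agent requires exact posteriors and optimal values, and we make no claim of computational efficiency. Its stopping rule is much simpler, since it needs only one state variable and an estimate of each exploratory action's disadvantage. It could be attached to any method that proposes extended exploratory behavior, and it would bound the expected total estimated disadvantage of each excursion.

As usual for sample complexity, the gap is measured from the agent's current situation. It does not charge the agent again for an irreversible mistake already made, so the bounds are not safety guarantees.

## 5 Conclusion

When hypotheses never run out, an agent cannot afford to be visibly suboptimal even once for each of them. It must test nearly all of them through randomized trials that rarely finish. If the dependence on the prior is to remain polynomial, the resulting sample complexity is quasi-polynomial in $1/\varepsilon$ under geometric discounting and exponential under a growing horizon. We have found the threshold in both regimes. We have not decided the boundary case $b\ln p=1$, or found the least $p$ for a given $b$ under geometric discounting.

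## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- D. Arumugam, W. Xu and B. Van Roy. Exploration unbound. arXiv:2407.12178, 2024.
- G. Benedek and A. Itai. Nonuniform learnability. *Journal of Computer and System Sciences*, 1994.
- M. Cohen, E. Catt and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019.
- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
- M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.
- S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.
- T. Lattimore and M. Hutter. Asymptotically optimal agents. *ALT*, 2011.
- T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013.
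- J. Leike, T. Lattimore, L. Orseau and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016.
- D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 2008.
- P. Sunehag and M. Hutter. Optimistic agents are asymptotically optimal. arXiv:1210.0077, 2012.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## A The Agent

Let $\nu(h)$ be the product of the percept probabilities that $\nu$ assigns along $h$. The mixture $\xi(h)=\sum_\nu w(\nu)\nu(h)$ defines an environment, and the posterior is $w_h(\nu)=w(\nu)\nu(h)/\xi(h)$. Histories with $\xi(h)=0$ never occur. The *cost* of action $a$ at a history $h$ of length $t$ is
$$c(h,a)=V^*_\xi(h)-\Gamma_t^{-1}\,\mathbb E_\xi\big[\gamma_tR_{t+1}+\Gamma_{t+1}V^*_\xi(H_{t+1})\mid H_t=h,A_t=a\big]\in[0,1].$$
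The action $\pi^*_\xi(h)$ costs zero. Telescoping gives, for any policy and bounded stopping time $\tau\ge t$,
$$\Gamma_tV^*_\xi(h)=\mathbb E_\xi\Big[\sum_{k=t}^{\tau-1}\big(\gamma_kR_{k+1}+\Gamma_kc(H_k,A_k)\big)+\Gamma_\tau V^*_\xi(H_\tau)\,\Big|\,H_t=h\Big].\tag{2}$$

**Parameters.** In case (i) of Theorem 3, take $\Lambda(\varepsilon)=1/\varepsilon$ whatever the discount, so that $\delta(r)=b/r$. In case (ii), $\delta(r)=e^{-\sqrt{r/b}}$. Fix $r_0$ such that, on $[r_0,\infty)$, $\delta\le1$ and $e^r\delta(r)$ is increasing. Then (1) has at most one solution $r'\in[r_0,r]$.

Let $\lambda$ and $j_0\ge\max(3,r_0)$ be as in Lemma 2 below, and fix $\lambda_0\in(0,\lambda)$. For each integer *level* $j\ge j_0$, put
$$d_j=\lceil j^{2/3}\rceil,\qquad\eta_j=2^{-d_j}.$$
Then $1/\eta_j=e^{o(j)}$ and $\eta_j=o(\delta(j))$. For $t$ in epoch $n$, the *$j$-deadline* $\bar t$ is the first time in an epoch later than $n+d_j$. It satisfies $\Gamma_{\bar t}\le\eta_j\Gamma_t$.

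**Alarms.** Call $\nu$ *$j$-plausible* at $h$ if $\min\{w(\nu),w_h(\nu)\}\ge e^{-\lambda_0j}$. Level $j$ *objects* at $h$ if some $j$-plausible $\nu$ has
$$V^*_\nu(h)>V^*_\xi(h)+2\eta_j .$$
The first such $\nu$ in a fixed enumeration is the *witness*. The first objection of a level within an epoch is an *alarm*. Alarms are determined by the history.

**Behavior.** At most one trial is live at a time. At time $t$, with history $h$, the agent proceeds as follows.

1. It ends the live trial if that trial's deadline has arrived.
2. It *admits* each current alarm independently, with probability $j^{-2}$ for level $j$. If any are admitted, the one of lowest level $j$ starts a trial, replacing any live one. The new trial has that alarm's witness, rank $j$, and the $j$-deadline of $t$.
3. If a trial is live with witness $\nu$ and rank $r$, the agent solves (1) with $c=c(h,\pi^*_\nu(h))$. With probability $e^{r'-r}$ it plays $\pi^*_\nu(h)$ and sets the rank to $r'$. If the coin fails or there is no solution, the trial ends.
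4. If no trial has supplied an action, it plays $\pi^*_\xi(h)$.

The coins are independent of the environment, so their conditional law given $H_t$ is the same in every environment that can produce $H_t$. Hence $\pi(a\mid h)=\mathbb P(A_t=a\mid H_t=h)$ defines one policy that reproduces the agent's law of histories in every environment. We write $\mathcal F_t$ for the $\sigma$-field generated by $H_t$ and the coins tossed before time $t$.

## B Analysis

### B.1 An Inequality for the Ladder

Fix $m$. Let $D_i=(1-\beta)\gamma^i$ under geometric discounting and $D_i=(1-\beta)^2$ under a growing horizon. In each round of a phase $(m,k)$,
$$(\Gamma_u-\Gamma_v)/\Gamma_{u-i}\ge D_i\qquad(0\le i\le m+\ell).$$
Put $\varepsilon_m=\beta D_{m+\ell}/4$. Since $\beta\le1/2$, the times $u-i$ of different rounds lie in different epochs for each fixed $i$.

**Lemma 1.** *Let $Q\ge1$ and $4\le N\le2^{Qm^5}$ be integers, and let $F:(0,1)\to[0,\infty]$. Suppose a policy satisfies the following.*

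*(a) In $\nu_0$, with probability at least $2/3$, $K_\varepsilon\le F(\varepsilon)$ for all $\varepsilon$.*

*(b) In each $\nu_{m,k,z}$ with $Q<k\le2Q$, with probability at least $2/3$, $K_{\varepsilon_m}\le N-4$.*

*Then there are $Y_0,\dots,Y_\ell\in[0,QN]$ with $Y_0\ge Q2^m/4$ and*
$$yD_i\,(Y_0+\dots+Y_{i-1})\le\varepsilon Y_i+F(\varepsilon)\qquad(1\le i\le\ell,\ 0<\varepsilon<1).\tag{3}$$

*Proof.* Consider only the first $N$ rounds of each of these $Q$ phases. In $\nu_0$, let $T$ be the first time $t$ at which, for some $\varepsilon$, the gaps at times $0,\dots,t$ exceed $\varepsilon$ in more than $F(\varepsilon)$ epochs. Gaps are functions of the history, so $T$ is a stopping time. By (a), $\mathbb P_{\nu_0}(T=\infty)\ge2/3$.

Say that a round *reaches $i$* if $u-i<T$ and the agent has climbed without stopping until time $u-i$, when $i$ rungs remain. Let $Y_i$ be the expected number of rounds that reach $i$ in $\nu_0$.

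To bound $Y_0$, fix $k$ and $z$. Call a round of phase $(m,k)$ a success if the agent guesses $z$ and climbs to the top. In $\nu_{m,k,z}$, a success pays mean $1$ and every other outcome pays at most $1-\beta$. So if the conditional probability of success at the start of a round is at most $1/2$, the gap there is at least $\beta D_{m+\ell}/2>\varepsilon_m$.

On the event in (b), at least four of the $N$ rounds therefore have success probability above $1/2$. The probability that four such rounds occur and the first four all fail is at most $1/16$. Thus a success occurs with probability at least $2/3-1/16$.

The same holds in $\nu_0$, because the two environments agree until the first success. In $\nu_0$, a success occurs and $T=\infty$ with probability at least $2/3-1/16-1/3>1/4$. Summing over $k$ and $z$ gives $Y_0\ge Q2^m/4$.

For (3), work in $\nu_0$ and let $G$ be the sum of the gaps at time $u-i$ over the rounds that reach $i$. In such a round it is optimal to stop at once, and each further rung loses at least $yD_i$ in value. Every round that reaches some $i'<i$ also reaches $i$. Hence
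$$\mathbb EG\ge yD_i(Y_0+\dots+Y_{i-1}).$$
The terms of $G$ are at most $1$, occur before $T$, and lie in different epochs. At most $F(\varepsilon)$ of them exceed $\varepsilon$, so $\mathbb EG\le\varepsilon Y_i+F(\varepsilon)$. ∎

### B.2 Proof of Theorem 1

Suppose $C$ and $p$ exist. Fix $m$ with $\ell>p(2p+1)$, put $g=yD_\ell$, and let $\varepsilon\to0$. Set $F(\varepsilon)=C(2/\varepsilon)^p$ at the given $\varepsilon$ and $F=\infty$ elsewhere. Take $Q=\lceil2F(\varepsilon)/g\rceil$.

For small $\varepsilon$ we have $K_{\varepsilon_m}\le K_\varepsilon$. So Lemma 1 applies to the policy for $\varepsilon$, with
$$N=O\big((Q^2/\varepsilon)^p\big)=O\big(\varepsilon^{-p(2p+1)}\big),$$
which is eventually below $2^{Qm^5}$.

We have $gY_0\ge gQ\ge2F(\varepsilon)$. Whenever $gY_{i-1}\ge2F(\varepsilon)$, inequality (3) gives $Y_i\ge gY_{i-1}/(2\varepsilon)\ge Y_{i-1}$. By induction,
$$QN\ge Y_\ell\ge Q\big(g/(2\varepsilon)\big)^\ell .$$
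This contradicts the bound on $N$ for small $\varepsilon$. ∎

### B.3 Proof of Theorem 2

Apply Lemma 1 with $Q=1$, with $F(\varepsilon)=C_0e^{b\Lambda(\varepsilon)}$ where $C_0=2^pC$, and with
$$N=4+\big\lceil C\,w(\nu_{m,2,z})^{-p}e^{b\Lambda(\varepsilon_m)}\big\rceil .$$
Let $m\to\infty$. In both regimes $\ln N=O(m^4)$, so $N\le2^{m^5}$ eventually. All error terms below are uniform in $i$.

**Growing horizon.** Here $1/\varepsilon_m=O(\sqrt m)$, so $\ln N=(p+o(1))\,m\ln2$. Put $g=(1-\beta)^3/\ell$ and $S_i=g(Y_0+\dots+Y_{i-1})$. Then $S_1\le\dots\le S_\ell\le N$ and $\ln S_1\ge(1-o(1))\,m\ln2$.

Fix $b_1>b$ and use (3) with $\varepsilon=b_1/\ln S_i$. Since $F(\varepsilon)=C_0S_i^{b/b_1}=o(S_i)$,
$$Y_i\ge(1-o(1))\,S_i\ln S_i/b_1 .$$
Now $S_{i+1}=S_i+gY_i$ and $g\ln S_i=O(1/m)$. Taking logarithms,
$$\ln S_{i+1}\ge\Big(1+\frac{1-o(1)}{b_1\ell}\Big)\ln S_i .$$
After $\ell-1$ steps, $\ln N\ge(e^{1/b_1}-o(1))\,m\ln2$. Hence $p\ge e^{1/b_1}$, and letting $b_1\downarrow b$ proves (i).

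**Geometric discounting.** Here $\ln(1/\varepsilon_m)=(1+o(1))\kappa\ell$, so $\ln N=(1+o(1))\,b\kappa^2\ell^2$. Suppose $8b\kappa\le1$. Put $x_0=\sqrt{m/(2b)}$ and $x_i=x_0+2\kappa i$. We show by induction that $Y_i\ge e^{bx_i^2}$ when $m$ is large. For $i=0$, this follows from $2^m/4\ge e^{m/2}$.

Assume the claim for $i-1$ and write $x=x_{i-1}$. We have $yD_i\ge e^{-\kappa i}/(4\ell)$ and $\kappa i=(x-x_0)/2+\kappa$. So the left side of (3) is at least
$$P=\exp\big(bx^2-x/2+E\big),\qquad\text{where }E=x_0/2-\kappa-\ln(4\ell)\to\infty .$$
Take $\varepsilon=e^{-x+1/b}$. Then $F(\varepsilon)=C_0\exp(bx^2-2x+1/b)\le P/2$, so $Y_i\ge P/(2\varepsilon)$. Therefore
$$\ln Y_i\ge bx^2+x/2+E-\ln2-1/b\ge bx^2+4b\kappa x+4b\kappa^2=bx_i^2 .$$
This completes the induction. It gives $\ln N\ge\ln Y_\ell\ge4b\kappa^2\ell^2$, a contradiction. ∎

### B.4 Proof of Theorem 3

We analyze the agent of Appendix A. Unless stated otherwise, constants and $o(\cdot)$ terms depend only on $b,\lambda,\lambda_0$ and, in case (ii), on $\gamma$. Put $W=1+\ln(1/w(\mu))$.

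Two properties of a trial hold in every environment, conditionally on the past.

- **(P1)** A trial of rank $r$ has expected remaining total cost at most $\delta(r)$. This follows from (1) by backward induction from the deadline, since ending a trial only removes costs.
- **(P2)** A trial started at rank $j$ ever reaches a rank at most $J$ with probability at most $e^{J-j}$. Indeed, $e^{-r}\mathbf 1\{\text{the trial is live}\}$ is a nonnegative supermartingale that starts at $e^{-j}$.

Call a sequence $c_t,\dots,c_{\tau-1}\in[0,1]$ *affordable* if $\sum_{k=t}^{\tau-2}\Gamma_kc_k<\Gamma_{\tau-1}$.

**Lemma 2.** *In case (i), let $0<\lambda<e^{-1/b}$. In case (ii), let $\lambda\in(0,1)$ be sufficiently small in terms of $b$ and $\gamma$. There is $j_0$ such that, from any rank $j\ge j_0$ and along any affordable sequence, every update (1) has a solution and the final rank is at least $\lambda j$.*

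*Proof.* For large $r$ we have $e^r\delta(r)\ge2e^{r_0}$, so (1) has a solution by continuity. Since $c+\delta(r')\le2$,
$$r'\ge r-\ln(2/\delta(r))=(1-o(1))\,r.\tag{4}$$

*Case (i).* Choose $\theta>1/b$ with $e^{-\theta}>\lambda$, and put $s=r-r'$. Equation (1) reads $e^s=cr/b+r/r'$, so $s\le cr/b+s/r'$. With (4), for large $r$,
$$\ln\frac r{r'}\le\frac s{r'}\le\frac cb\cdot\frac r{r'-1}\le\theta c .$$
The costs before the last sum to less than $1$. By induction, the rank stays at least $e^{-\theta}j$ until the last update. By (4), it ends at or above $\lambda j$ when $j$ is large.

*Case (ii).* Consider an initial segment of the sequence on which the updates are defined. List the values of $\sqrt{r/b}$ backward from its end as $x_0\le x_1\le\cdots$. We claim that there are constants $U$ and $L>1$, depending only on $b$ and $\gamma$, such that $x_0\ge U$ implies $x_i\le Lx_0$ for all $i$.

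By affordability, the update from $x_{i+1}$ to $x_i$ has cost $c\le e^{-\kappa i}$. Equation (1) gives
$$bx_{i+1}^2-x_{i+1}=bx_i^2-x_i+\ln(1+ce^{x_i}),$$
and hence, for large $U$,
$$x_{i+1}-x_i\le\frac{\ln(1+e^{x_i-\kappa i})}{2bx_i-1}\le\frac1b .\tag{5}$$
With $i_0=\lceil x_0\rceil$, it follows that $x_i\le(1+1/b)i_0$ for $i\le i_0$.

For $x\ge3$ and $i\ge1$ we have
$$\ln(1+e^{x-\kappa i})\le\Big(1+\frac8x\Big)\frac{x^2}{4\kappa i}.\tag{6}$$
If $x\ge\kappa i/2$, this follows from $\ln(1+e^z)\le1+\max(z,0)$, from $x-\kappa i\le x^2/(4\kappa i)$, and from $x^2/(4\kappa i)\ge x/8$. Otherwise the left side is at most $e^{-\kappa i/2}\le2/(\kappa i)$, which suffices.

Choose $\theta$ with $1/(8b\kappa)<\theta<1$. For large $U$, (5) and (6) give $x_{i+1}\le(1+\theta/i)x_i$. Thus
$$x_i\le(1+1/b)\,i_0\,(2i/i_0)^\theta\qquad(i\ge i_0).$$
Since $\theta<1$, there is a constant integer $M$ such that $x_i\le\kappa i/2$ for all $i\ge Mi_0$. Up to that index, $x_i=O(x_0)$. Beyond it, (5) bounds the increments by $e^{-\kappa i/2}$, which is summable. This proves the claim.

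Take $\lambda\le L^{-2}$ and $j$ large. Updates are defined while the rank is at least $\lambda j$. Suppose it falls below $\lambda j$, and end the segment when it first does. By (4), the rank is then at least $\lambda j/2$, so $x_0\ge U$. The claim gives $j<L^2\lambda j\le j$, a contradiction. ∎

We next show that each alarm gives the agent a chance to learn something.

**Lemma 3.** *The number $N_j$ of alarms of level $j$ satisfies $\mathbb E_\mu N_j=O(We^j/j^2)$.*

*Proof.* Consider an alarm of level $j$ at time $t$, with history $h$, witness $\nu$ and deadline $\bar t$. Write $\eta=\eta_j$ and $d=d_j$.

*Step 1: an affordable experiment separates $\nu$ from $\xi$.* Imagine following $\pi^*_\nu$ from $h$. Let $\tau$ be the first time $k>t$ such that $k=\bar t$ or $\sum_{i=t}^{k-1}\Gamma_ic(H_i,A_i)\ge\Gamma_k$. On every path, the costs before $\tau$ are affordable. Put
$$G=\Gamma_t^{-1}\Big(\sum_{k=t}^{\tau-1}\gamma_kR_{k+1}+\Gamma_\tau\Big)\in[0,1].$$
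Under this policy, $V^*_\nu(h)\le\mathbb E_\nu G$. At time $\tau$, either the weighted costs total at least $\Gamma_\tau$, or $\Gamma_\tau\le\eta\Gamma_t$. So (2) gives $V^*_\xi(h)\ge\mathbb E_\xi G-\eta$.

Since $\nu$ is the witness, $\mathbb E_\nu G-\mathbb E_\xi G>\eta$. The two laws of $H_\tau$ are thus more than $\eta$ apart in total variation. Their squared Hellinger distance, defined by $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, is therefore at least $\eta^2$.

*Step 2: the agent may complete the experiment.* Fix any stopped history from Step 1. Given $\mathcal F_t$, and when fed its percepts, the agent produces its actions with probability at least
$$q_j=j^{-2}\cdot2^{-(d+1)}\cdot e^{\lambda j-j}.$$
The first factor is the probability that this alarm is admitted. The second bounds the probability that no other alarm is admitted along the way: there are at most $d+1$ epochs, each has at most one alarm per level, and $\sum_{i\ge3}i^{-2}<1/2$. The third bounds the product of the continuation probabilities, which telescopes, by Lemma 2.

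For $\phi\in\{\mu,\nu,\xi\}$, let $P_\phi$ be the law of $H_{\bar t}$ given $\mathcal F_t$ when the agent continues in $\phi$. The stopped histories define disjoint events, and the agent's factor in their probabilities does not depend on $\phi$. Coarsening cannot increase Hellinger distance, so $\mathsf H^2(P_\nu,P_\xi)\ge q_j\eta^2$. By the triangle inequality, some $\phi\in\{\nu,\xi\}$ satisfies
$$\mathsf H^2(P_\mu,P_\phi)\ge\sigma_j:=q_j\eta^2/4 .$$
*Charge* the alarm to such a $\phi$, preferring $\nu$. The choice is $\mathcal F_t$-measurable.

*Step 3: no environment is charged often.* Fix $\phi$. Under $\mu$, the process $X_t=\sqrt{\phi(H_t)/\mu(H_t)}$ is a nonnegative supermartingale with $X_0=1$. At an alarm charged to $\phi$,
$$\mathbb E_\mu[X_{\bar t}\mid\mathcal F_t]=X_t\big(1-\tfrac12\mathsf H^2(P_\mu,P_\phi)\big)\le e^{-\sigma_j/2}X_t .$$
Also $X_t^2\ge e^{-j}w(\mu)$ at that time. This is because $\xi(h)\ge w(\mu)\mu(h)$, and a $j$-plausible $\nu$ has $\nu(h)\ge e^{-j}\xi(h)$.

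Let $T_0<T_1<\cdots$ be the level-$j$ alarms charged to $\phi$ whose epochs lie in one residue class modulo $d+1$. Each occurs no earlier than the deadline of the previous one. Optional stopping gives $\mathbb E_\mu[X_{T_k};T_k<\infty]\le e^{-k\sigma_j/2}$, so
$$\mathbb P_\mu(T_k<\infty)\le\min\Big\{1,\ \exp\tfrac12\big(j+\ln(1/w(\mu))-k\sigma_j\big)\Big\}.$$
The sum over $k\ge0$ is at most $(j+3)W/\sigma_j$. There are $d+1$ residue classes and at most $e^{\lambda_0j}+1$ possible environments $\phi$. Hence
$$\mathbb E_\mu N_j\le W\exp\big((1-\lambda+\lambda_0)j+o(j)\big).$$
The lemma follows because $\lambda_0<\lambda$. ∎

Now fix a level $J$, and write $d=d_J$ and $\eta=\eta_J$. Let $B_n$ be the event that at least one of the following occurs:

- a live trial of rank at most $J$ is carried into some time of epoch $n$;
- a level at most $J$ raises an alarm in epochs $n,\dots,n+d$.

Let $Z_n$ be the sum of $\mathrm{KL}\big(\mu(\cdot\mid H_k,A_k)\,\|\,\xi(\cdot\mid H_k,A_k)\big)$ over the times $k$ in epochs $n,\dots,n+d$. Call epoch $n$ *$J$-bad* if, at one of its times $t$,
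$$\mathbb P_\mu(B_n\mid H_t)>\eta\qquad\text{or}\qquad\mathbb E_\mu[Z_n\mid H_t]>\eta^2 .$$

**Lemma 4.** *The expected number of $J$-bad epochs under $\mu$ is at most $We^{J+o(J)}$. At any time outside these epochs at which $\mu$ is $J$-plausible, the gap is at most $(1+3/J)\delta(J)+9\eta_J$.*

*Proof.* A trial of level $j$ is live in at most $d_j+1$ epochs. By (P2) and Lemma 3,
$$\sum_n\mathbb P_\mu(B_n)\le\sum_j(d_j+1)e^{J-j}\,\mathbb E_\mu N_j+(d+1)\sum_{j\le J}\mathbb E_\mu N_j=O(dWe^J),$$
where we used $\sum_j(d_j+1)j^{-2}<\infty$. The chain rule for KL divergence and the inequality $\xi\ge w(\mu)\mu$ give $\sum_n\mathbb E_\mu Z_n\le(d+1)W$. By Doob's maximal inequality, epoch $n$ is $J$-bad with probability at most $\mathbb P_\mu(B_n)/\eta+\mathbb E_\mu Z_n/\eta^2$. Summing over $n$ proves the first statement.

For the second, let $t$ be such a time, in epoch $n$, with $J$-deadline $\bar t$. All values below are taken at $H_t$. Level $J$ does not object at $H_t$, since otherwise $\mathbb P_\mu(B_n\mid H_t)=1$. As $\mu$ is $J$-plausible,
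$$V^*_\mu-V^*_\xi\le2\eta .\tag{7}$$
By the chain rule and Pinsker's inequality, the laws of $H_{\bar t}$ given $H_t$ under $\mu$ and $\xi$ are within $\eta$ in total variation. Times from $\bar t$ on have normalized weight at most $\eta$, so
$$V^\pi_\xi-V^\pi_\mu\le2\eta .\tag{8}$$
By (2),
$$V^*_\xi-V^\pi_\xi\le\eta+\mathbb E_\xi\Big[\sum_{k=t}^{\bar t-1}\frac{\Gamma_k}{\Gamma_t}\,c(H_k,A_k)\,\Big|\,H_t\Big].\tag{9}$$
Only trials incur costs. From epoch $n+i$ on, $\Gamma_k/\Gamma_t\le\min(1,2^{1-i})$, and these bounds sum to $3$ over $i\ge0$. We apply (P1) to three kinds of trial.

- *The trial carried into time $t$.* Its rank is at most $J$ with conditional probability at most $\eta$, and this probability is the same under $\mu$ and $\xi$. It contributes at most $\delta(J)+\eta$.
- *New trials of levels above $J$.* They contribute at most $3\sum_{j>J}j^{-2}\delta(j)\le3\delta(J)/J$.
- *New trials of levels at most $J$.* For each such level and each epoch up to $n+d$, an alarm has conditional probability at most $\eta$ under $\mu$. This event is determined by $H_{\bar t}$, so its probability under $\xi$ is at most $2\eta$. These trials contribute at most $3\cdot2\eta\sum_{j\ge3}j^{-2}\le3\eta$.

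Thus (9) is at most $(1+3/J)\delta(J)+5\eta$. Adding (7) and (8) completes the proof. ∎

**Completing the proof.** Fix $\rho\in(0,1)$. By Markov's inequality and a union bound, with probability at least $1-\rho/2$ there are at most $J^2We^{J+o(J)}/\rho$ epochs that are $J$-bad, simultaneously for all $J$.

The ratio $\xi(H_t)/\mu(H_t)$ is a nonnegative supermartingale under $\mu$ that starts at $1$. So, with probability at least $1-\rho/2$, we also have $w_{H_t}(\mu)\ge\rho w(\mu)/2$ for all $t$. We work on the intersection of these two events.

The gap bound in Lemma 4 is $\bar\varepsilon_J=(1+o(1))\delta(J)$. In both cases, therefore, $\bar\varepsilon_J\to0$ and $b\Lambda(\bar\varepsilon_J)=(1+o(1))J$. Fix $\zeta>0$. Given $\varepsilon\in(0,1)$, let
$$J=\Big\lceil\max\Big\{J_\zeta,\ (1+\zeta)\,b\Lambda(\varepsilon),\ \frac1{\lambda_0}\ln\frac2{\rho w(\mu)}\Big\}\Big\rceil,$$
where $J_\zeta\ge j_0$ is a sufficiently large constant. Then $\bar\varepsilon_J\le\varepsilon$, the environment $\mu$ is always $J$-plausible, and $W\le1+J$. By Lemma 4, every epoch counted by $K_\varepsilon$ is $J$-bad. Hence, for all $\varepsilon$ simultaneously,
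$$K_\varepsilon\le\frac{e^{(1+\zeta)J}}\rho\le C_{\rho,\zeta}\Big(w(\mu)^{-(1+\zeta)/\lambda_0}+e^{(1+\zeta)^2b\Lambda(\varepsilon)}\Big).\tag{10}$$

To obtain the stated exponents, run the agent with a parameter $b_0<b$ in place of $b$.

In case (i), choose $b_0$ with $b_0\ln p>1$, and then choose $1/p<\lambda_0<\lambda<e^{-1/b_0}$. For small $\zeta$, we have $(1+\zeta)/\lambda_0\le p$ and $(1+\zeta)^2b_0\le b$, so (10) is the required bound.

In case (ii), choose $b_0\in(1/(8\kappa),b)$, take $\lambda$ from Lemma 2, and put $\lambda_0=\lambda/2$. Choose $\zeta$ with $(1+\zeta)^2b_0\le b$. Then (10) is the required bound with $p=(1+\zeta)/\lambda_0$.

In neither case does the policy depend on $\rho$ or $\varepsilon$. ∎
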